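\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\kde}{\operatorname{kde}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\e}{\varepsilon}
\newcommand{\Cech}{\v{C}ech }
\newcommand{\C}{\check{C}}

\title{\v{C}ech Filtrations with Gaussian Kernels\\ Compute Barycenter Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

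\begin{abstract}
Boissonnat and Dutta showed that Random Fourier Features approximately preserve the \Cech filtration of a point set lifted by the Gaussian kernel. We determine what this filtration computes. Let $X\subset\R^D$ be a compact set of reach $\tau$, let $\sigma$ be the bandwidth, and write the squared radius as $1-1/c$. If $k\sqrt{\log(k+1)}$ is at most a constant multiple of $\tau/\sigma$, then for $k<c\le k+1-\delta$ the \Cech complex is homotopy equivalent to the space of probability measures on $X$ with at most $k$ atoms. The gap $\delta$ is exponentially small, and we find its optimal exponent. For $k=1$ we recover $X$, on a range of radii that is optimal at every bandwidth. The homotopy types persist for noisy finite samples, with kernel weights, and after the feature map. As consequences, we obtain the long bars from the homotopy type of $X$, recover the volume of a manifold from the exact birth times, and show that a $(1+\e)$-approximation of the diagram can require $\Omega(D/\sqrt{\e})$ dimensions.

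The proof turns the filtration into the superlevel sets of the Gaussian energy on probability measures, and deforms these sets by a mean shift iteration. We show that stationary measures have nearly integral inverse energy, and that the attractor of the iteration consists of measures with at most $k$ atoms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Persistent homology (PH) describes a data set by following the topology of a union of growing balls. For Euclidean balls, its use rests on a reconstruction theorem: if the data is a good sample of a shape $X$ of positive reach, then over a range of radii the union has the homotopy type of $X$~\cite{Fed,NSW,CCL}. Whenever the Euclidean distance is replaced by another one, we need a corresponding theorem in order to know what the bars mean.

\paragraph*{Persistent Homology with Gaussian Kernels}
The Gaussian kernel lifts $\R^D$ to the unit sphere of a Hilbert space. Phillips, Wang and Zheng~\cite{PWZ} brought the resulting distance into geometric inference, and approximated the kernel distance to a measure by a power distance. Boissonnat and Dutta~\cite{BD} call the latter the Gaussian Kernel Power Distance (GKPD). They expressed the radii of its minimum enclosing balls through pairwise distances. Using the Random Fourier Features (RFF) of~\cite{RR,CP}, they then mapped the data to a Euclidean space while preserving the \Cech filtration up to a factor $1+\e$. Their target dimension is logarithmic in the number of points, or $O(D\e^{-2}\log(Dr/\e))$ for data whose diameter is $r$ times the bandwidth. This parallels earlier Euclidean results~\cite{Sheehy,Lotz,ABDL}, and has recently been extended to data on manifolds~\cite{DD}.

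These theorems compare two filtrations without identifying either. The balls that they control have their centers in the Hilbert space, where even a circle spans infinitely many dimensions. It is therefore not evident for which radii the filtration shows the shape, or what it shows afterwards.

\paragraph*{Filtrations beyond the First Scale}
The second question is known to be hard for other filtrations. The Vietoris--Rips filtration also describes the neighborhoods of a space in an infinite-dimensional ambient space~\cite{LMO}. Adamaszek and Adams~\cite{AA} proved that for the circle it passes through the spheres $S^1,S^3,S^5,\dots$, but for higher-dimensional manifolds, including spheres, only partial results are available past the first change of topology. A useful device in this area is to replace complexes by spaces of probability measures, called metric thickenings~\cite{AAF,AMMW}.

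\paragraph*{Barycenter Spaces}
The $k$-th barycenter space $\calB_k(X)$ consists of the probability measures on $X$ with at most $k$ atoms. Thus $\calB_1(X)=X$. These spaces arise in nonlinear elliptic equations, where they describe functions concentrating at $k$ points~\cite{BC,DM}. In particular, Malchiodi~\cite{Mal} identified the low sublevel sets of the mean field functional on a surface with them. Their topology was studied by Kallel and Karoui~\cite{KK}. We are not aware of an earlier connection between barycenter spaces and kernel filtrations.

\subsection{Our Contribution}

Let $X\subset\R^D$ be compact with reach at least $\tau$, and let $\sigma$ be the bandwidth. Informally, our main result says that the kernel \Cech filtration of $X$ runs through the barycenter spaces of $X$, and moves from one to the next at radii that do not depend on $X$:
\begin{center}
\renewcommand{\arraystretch}{1.4}
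\begin{tabular}{l|ccccc}
squared radius & $(0,\frac12)$ & $(\frac12,\frac23)$ & $(\frac23,\frac34)$ & $\cdots$ & $(1-\frac1k,\,1-\frac1{k+1})$\\ \hline
homotopy type & $X$ & $\calB_2(X)$ & $\calB_3(X)$ & $\cdots$ & $\calB_k(X)$
\end{tabular}
\end{center}
We call these intervals \emph{windows}. The statement holds when $\tau/\sigma\ge Ck\sqrt{\log(k+1)}$, after a gap of length $\exp(-\Omega(\tau^2/k^2\sigma^2))$ is removed from the right end of each window. The constants are absolute, so the dimensions of $X$ and of the ambient space play no role. The formal statement is Theorem~\ref{thm:main}. We complement it as follows.

\begin{itemize}
\item \emph{Sharpness.} At every bandwidth, the filtration recovers $X$ up to the squared radius $\frac12(1-e^{-2\tau^2/\sigma^2})$, and this value is optimal (Theorem~\ref{thm:first}). For every $k$ we find the optimal exponent of the gap as $\sigma\to0$; the circle is the worst case (Theorem~\ref{thm:sharp}).
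\item \emph{Finite data.} The same homotopy types are obtained from a noisy finite sample, with GKPD weights, and after applying RFF (Theorem~\ref{thm:sample} and Corollary~\ref{cor:rff}). Under these sampling conditions, the construction of~\cite{BD} reconstructs $X$ from $O(\log n)$ features, at a radius that is known in advance.
\item \emph{Persistence diagrams.} The long bars in these windows depend only on the homotopy type of $X$, up to exponentially small errors, and over $\mathbb{Q}$ a product formula counts them (Corollary~\ref{cor:bars}). The small errors carry geometry. For a closed manifold they determine all the optimal packing distances, and hence the volume (Corollary~\ref{cor:packing}).
\item \emph{Target dimension.} For some finite sets in $\R^D$, every Euclidean point set whose PH is within a factor $1+\e$ of the kernel PH needs $\Omega(D/\sqrt\e)$ dimensions (Corollary~\ref{cor:lower}). This bound does not assume that distances are preserved.
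\end{itemize}

Our main tool is a version of the blurring mean shift algorithm~\cite{FH,Cheng}, viewed as a map on the space of all probability measures on $X$. It never lowers the Gaussian energy and never creates atoms. It is known in clustering that this algorithm collapses an isolated cluster very quickly~\cite{Carreira}. We show that, in the relevant range of energies, every stationary measure is made of isolated clusters of almost equal mass. The number of clusters is then almost the inverse of the energy, which explains the transitions at $1-1/k$.

\paragraph*{Organization of paper}
Section~\ref{sec:backgd} collects definitions and known facts. Section~\ref{sec:balls} translates enclosing balls into energies and treats the first window. Section~\ref{sec:shift} analyzes the mean shift map. The main theorem is proved in Section~\ref{sec:main}, together with its sharp form and its version for samples. Section~\ref{sec:diagrams} draws the consequences for persistence diagrams, and Section~\ref{sec:concl} lists open questions.

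\section{Background}
\label{sec:backgd}

We write $B(x,r)$ for an open Euclidean ball, $\simeq$ for homotopy equivalence, and $G_\#\nu$ for the image of a measure $\nu$ under a map $G$. For a compact metric space $Y$, the set $\calP(Y)$ of Borel probability measures carries the weak topology, in which it is compact and metrizable.

We use standard facts on absolute neighborhood retracts (ANRs)~\cite{Hu}. The space $\calP(Y)$ and all compact polyhedra are ANRs. So are open subsets and retracts of ANRs. A weak homotopy equivalence between ANRs is a homotopy equivalence.

\subsection{Weighted \v{C}ech Filtrations; Gaussian Kernels}

A \emph{weighted family} is a compact metric space $Y$ with a continuous map $x\mapsto z_x$ to a real Hilbert space $\calH$ and a continuous weight function $w:Y\to\R$. For a finite nonempty $S\subset Y$ put
\[ \rad^2(S)=\min_{h\in\calH}\max_{x\in S}\big(\|h-z_x\|^2-w(x)\big). \]

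\begin{definition}[\v{C}ech Complex]
For $c>0$, the complex $\C_c(Y)$ consists of the finite sets $S\subset Y$ with $\rad^2(S)<1-1/c$.
\end{definition}

This is the nerve of the open balls with centers $z_x$ and squared radii $1-1/c+w(x)$. By the Nerve Theorem~\cite[Section 4.G]{Hatcher}, it has the homotopy type of their union.

The Gaussian kernel is $K(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$. There is a continuous map $\phi$ from $\R^D$ to a Hilbert space with $\langle\phi(x),\phi(y)\rangle=K(x,y)$. For a compact set $X\subset\R^D$, the notation $\C_c(X)$ always refers to $z=\phi$ and $w=0$. We call this the \emph{kernel \Cech filtration}. All its simplices have radius less than $1$, by Lemma~\ref{l:radius} below, so $c\in(1,\infty)$ parametrizes the whole filtration.

For a set $P$ of $n$ points let $\kde(p)=\frac1n\sum_{q\in P}K(p,q)$. The \emph{GKPD filtration} of $P$ is given by $z=\phi$ and
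\begin{equation}
\label{eq:gkpd}
w(p)=-\Big\|z_p-\frac1n\sum_{q\in P}z_q\Big\|^2=-1+2\kde(p)-\frac1n\sum_{q\in P}\kde(q).
\end{equation}
Centers of enclosing balls range over the Hilbert space, as they do in the Decomposition Lemma of~\cite{BD}. Restricting them to $\phi(\R^D)$ gives a different filtration, which we do not consider.

For even $t$, the RFF map $f:\R^D\to\R^t$ has coordinates $\sqrt{2/t}\cos\langle\omega_i,x\rangle$ and $\sqrt{2/t}\sin\langle\omega_i,x\rangle$, where $\omega_1,\dots,\omega_{t/2}$ are independent with law $\mathcal N(0,\sigma^{-2}I)$. Each $f(x)$ is a unit vector, and $\langle f(x),f(y)\rangle$ is an average of $t/2$ independent variables in $[-1,1]$ with mean $K(x,y)$~\cite{RR}.

\subsection{Sets of Positive Reach}

Throughout, $X\subset\R^D$ is a nonempty compact set of \emph{reach at least} $\tau>0$. This means that each point $a$ with $\dist(a,X)<\tau$ has a unique nearest point $\pi(a)\in X$. Federer~\cite[Theorem 4.8]{Fed} proved the following.
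\begin{enumerate}
\item[(R1)] If $\dist(a,X)<\tau$ and $y\in X$, then $\langle a-\pi(a),y-\pi(a)\rangle\le\|a-\pi(a)\|\,\|y-\pi(a)\|^2/2\tau$.
\item[(R2)] For $r<\tau$, the map $\pi$ is $\tau/(\tau-r)$-Lipschitz on $\{a:\dist(a,X)\le r\}$.
\end{enumerate}
We also need one consequence.
\begin{enumerate}
\item[(R3)] If $\nu\in\calP(X)$ has mean $b$ and variance $s^2=\int\|y-b\|^2d\nu(y)$, then $\dist(b,X)\le s^2/\tau$.
\end{enumerate}
Indeed, $r=\dist(b,X)$ is at most $s$, which settles the case $s\ge\tau$. If $s<\tau$, integrating (R1) with $a=b$ gives $r^2\le r(s^2+r^2)/2\tau\le rs^2/\tau$.

\subsection{Barycenter Spaces}

\begin{definition}[Barycenter Space]
$\calB_k(X)$ is the compact subspace of $\calP(X)$ formed by the measures whose support has at most $k$ points.
\end{definition}

The following facts are known; see~\cite{DM,KK}.
\begin{enumerate}
\item[(B1)] \emph{$\calB_k(X)$ is an ANR.} The map $\pi$ retracts a compact polyhedral neighborhood $Q$ onto $X$, so $\calB_k(X)$ is a retract of $\calB_k(Q)$. The moments of degree less than $2k$ embed $\calB_k(Q)$ as a compact semialgebraic set, which is a polyhedron.
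\item[(B2)] \emph{Let $X$ be a closed connected smooth manifold of dimension $d\ge1$. Then $\calB_k(X)$ has dimension $k(d+1)-1$, and its homology over $\Z_2$ in this degree is $\Z_2$. No proper subset carries the generator.} Indeed, triangulating $X$ makes $(\calB_k,\calB_{k-1})$ a polyhedral pair. The set $\calB_k\setminus\calB_{k-1}$ is a dense connected manifold of the stated dimension, and $\calB_{k-1}$ has codimension at least $2$. So the only nonzero top cycle is the sum of all top simplices. Its class is nonzero in the local homology at each point of the manifold, and a compact proper subset misses such a point.
\item[(B3)] \emph{If $X$ is connected, the suspension $\Sigma\calB_k(X)$ is homotopy equivalent to the quotient of the $k$-fold smash power of $\Sigma X$ by the symmetric group.} Moreover $\calB_k(S^1)\simeq S^{2k-1}$ and $\calB_2(S^d)\simeq\Sigma^{d+1}\R\mathrm{P}^d$~\cite{KK}.
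\end{enumerate}

\section{Minimum Enclosing Balls and Energy}
\label{sec:balls}

We begin by replacing the \Cech complex with a space of measures, in which points can be moved continuously. For a weighted family $Y$ define
\[ A(x,y)=1-\tfrac12\big(\|z_x-z_y\|^2-w(x)-w(y)\big). \]
For the kernel \Cech filtration, $A=K$. The \emph{potential} and the \emph{energy} of $\nu\in\calP(Y)$ are
\[ u_\nu(x)=\int A(x,y)\,d\nu(y),\qquad E(\nu)=\int u_\nu\,d\nu . \]
Put $z_\nu=\int z_x\,d\nu(x)$ and $\psi_\nu=2u_\nu-E(\nu)$. Expanding the squares gives, for $x\in Y$ and $\rho\in\calP(Y)$,
\begin{align}
\|z_\nu-z_x\|^2-w(x)&=1-\psi_\nu(x),\label{eq:power}\\
E(\rho)&=\int\psi_\nu\,d\rho+\|z_\rho-z_\nu\|^2.\label{eq:convex}
\end{align}
In particular,
\begin{equation}
\label{eq:gain}
E(\rho)-E(\nu)\ge2\Big(\int u_\nu\,d\rho-E(\nu)\Big).
\end{equation}
Let $e(S)$ be the least energy of a probability measure on $S$. Our first lemma is a variational form of the Decomposition Lemma of~\cite{BD}.

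\begin{lemma}
\label{l:radius}
For finite $S$ we have $\rad^2(S)=1-e(S)$. The minimum defining $\rad^2(S)$ is attained at $z_\lambda$, where $\lambda$ minimizes the energy on $S$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:radius}]
Moving a little mass of $\lambda$ to a point $x\in S$ cannot lower the energy, so $u_\lambda(x)\ge e(S)$. By~\eqref{eq:power}, $\|z_\lambda-z_x\|^2-w(x)\le1-e(S)$ on $S$. Conversely, for any $h\in\calH$, the $\lambda$-average of $\|h-z_x\|^2-w(x)$ is $\|h-z_\lambda\|^2+1-e(S)$.
\end{proof}

Thus $S\in\C_c(Y)$ if and only if $e(S)>1/c$. Define
\[ M_c=\{\nu\in\calP(Y):E(\nu)>1/c\}. \]
Without weights, this is a $2$-Vietoris--Rips thickening in the sense of~\cite{AMMW}. Reading barycentric coordinates as masses gives a continuous map $\iota:\C_c(Y)\to M_c$, which commutes with the inclusions as $c$ grows.

\begin{lemma}
\label{l:model}
The map $\iota$ is a homotopy equivalence.
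\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:model}]
By~\eqref{eq:power}, the sets $U_x=\{\nu:\psi_\nu(x)>1/c\}$ are open and convex. By Lemma~\ref{l:radius}, their nerve is $\C_c(Y)$. Their union $U$ contains $M_c$, because $\int\psi_\nu\,d\nu=E(\nu)$. By the Nerve Theorem, a locally finite partition of unity subordinate to this cover gives a homotopy equivalence $\beta:U\to\C_c(Y)$.

Let $\nu\in U$, $\rho=\iota\beta(\nu)$ and $\nu_s=(1-s)\nu+s\rho$. Then $\int\psi_\nu\,d\rho>1/c$, and~\eqref{eq:convex} gives
\[ \int\psi_{\nu_s}\,d\rho=E(\rho)-(1-s)^2\|z_\rho-z_\nu\|^2\ge\int\psi_\nu\,d\rho>1/c. \]
So $\nu_s\in U$. If $\nu\in M_c$, then also $E(\nu_s)\ge\int\psi_\nu\,d\nu_s>1/c$. Hence $\iota\beta$ is a homotopy inverse of the inclusion $M_c\subset U$, and $\iota$ is a homotopy equivalence.
\end{proof}

Call $\lambda\in\calP(Y)$ \emph{critical} if $u_\lambda\le E(\lambda)$ on $Y$. In that case $u_\lambda=E(\lambda)$ on the support of $\lambda$.

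\begin{lemma}
\label{l:nocrit}
Let $Y$ be finite and $c\le c'$. If no critical measure has energy in $[1/c',1/c]$, then the inclusion $\C_c(Y)\subset\C_{c'}(Y)$ is a homotopy equivalence.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:nocrit}]
We use the map of Nash~\cite{Nash}. Put $r_x=\max(u_\nu(x)-E(\nu),0)$ and $\Theta\nu=(\nu+\sum_xr_x\delta_x)/(1+\sum_xr_x)$, where $\delta_x$ is the Dirac measure. Then
\[ \int u_\nu\,d(\Theta\nu)-E(\nu)=\frac{\sum_xr_x^2}{1+\sum_xr_x}. \]
By~\eqref{eq:gain}, the energy is at least $E(\nu)$ on the segment from $\nu$ to $\Theta\nu$. On the compact set $\{1/c'\le E\le1/c\}$, the map $\Theta$ raises the energy by at least a positive constant. So some iterate of $\Theta$ maps $M_{c'}$ to $M_c$, and it is a homotopy inverse of the inclusion. Now apply Lemma~\ref{l:model}.
\end{proof}

We return to the kernel \Cech filtration. The number $\capa(S)=1/e(S)$ is the \emph{capacity} of $S$, also known as its maximum diversity~\cite{LM}. So $\C_c(X)$ consists of the finite sets of capacity less than $c$.

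\begin{lemma}
\label{l:subadd}
We have $\capa(S\cup S')\le\capa(S)+\capa(S')$. Consequently $\calB_k(X)\subset M_c$ for $c>k$, and the inclusion $\C_c(X)\subset\C_{c+1}(X)$ is null-homotopic.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:subadd}]
Write a probability measure on $S\cup S'$ as $s\rho+(1-s)\rho'$, with $\rho\in\calP(S)$ and $\rho'\in\calP(S')$. Since $K\ge0$, its energy is at least
\[ \frac{s^2}{\capa(S)}+\frac{(1-s)^2}{\capa(S')}\ge\frac1{\capa(S)+\capa(S')}. \]
A point has capacity $1$. Hence $k$ points have capacity at most $k$, and $\C_{c+1}(X)$ contains a cone that contains $\C_c(X)$.
\end{proof}

We can now treat the first window, with no condition on the bandwidth.

\begin{theorem}
\label{thm:first}
For every $\sigma>0$ and $1<c\le2/(1+e^{-2\tau^2/\sigma^2})$, we have $\C_c(X)\simeq X$. The upper limit is optimal for all $\sigma$ and $\tau$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
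Rescale so that $\sigma=1$. Suppose that a compact set $S$ has Euclidean minimum enclosing ball of center $o$ and radius $r>0$. There are points $x_i=o+r\xi_i\in S$ with $\|\xi_i\|=1$, and a probability vector $\lambda$ with $\sum\lambda_i\xi_i=0$. By convexity of the exponential,
\[ K(x_i,x_j)=e^{-r^2(1-\langle\xi_i,\xi_j\rangle)}\le\frac{1+\langle\xi_i,\xi_j\rangle}2+\frac{1-\langle\xi_i,\xi_j\rangle}2\,e^{-2r^2}. \]
Averaging gives $e(S)\le(1+e^{-2r^2})/2$. Therefore $e(S)>1/c$ forces $r<\tau$.

For $\nu\in M_c$ let $a_\nu=(E(\nu)+1/c)/2$ and $S_\nu=\{x\in X:\psi_\nu(x)\ge a_\nu\}$. By~\eqref{eq:convex}, $e(S_\nu)\ge a_\nu>1/c$. So the set of points $o$ with $S_\nu\subset B(o,\tau)$ is nonempty. It is convex, and for fixed $o$ the condition $S_\nu\subset B(o,\tau)$ is open in $\nu$. A partition of unity thus gives a continuous choice $o(\nu)$ of such a point.

Let $\nu'$ be the probability measure proportional to $\max(\psi_\nu-a_\nu,0)\,\nu$. It is well defined since $\int\psi_\nu\,d\nu>a_\nu$, and it is supported on $S_\nu$. By~\eqref{eq:convex}, the segment from $\nu$ to $\nu'$ lies in $M_c$. Next, for $x\in S_\nu$ and $s\in[0,1]$ put
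\[ H_s(x)=\pi\big((1-s)x+s\,o(\nu)\big). \]
Let $r<\tau$ be the largest distance from $o(\nu)$ to a point of $S_\nu$. By (R2), the Lipschitz constant of $H_s$ is at most $(1-s)\tau/(\tau-sr)\le1$. So $(H_s)_\#\nu'$ has energy at least $E(\nu')$, and for $s=1$ it is a Dirac measure.

We have deformed $M_c$ into $\calB_1(X)=X$, and Dirac measures remain Dirac measures throughout. Hence $X\simeq M_c\simeq\C_c(X)$. For optimality take two points at distance $2\tau$. They form a set of reach $\tau$ and capacity $2/(1+e^{-2\tau^2})$.
\end{proof}

As $\sigma\to\infty$, the largest radius allowed by Theorem~\ref{thm:first} is asymptotic to $\tau/\sigma$. After rescaling, this is the classical Euclidean range.

\section{Mean Shift on Probability Measures}
\label{sec:shift}

In this section $\sigma=1$. We fix an integer $N\ge2$ and a number $g$, and assume
\begin{equation}
\label{eq:standing}
g\ge C_0\sqrt{\log N},\qquad\tau\ge24Ng.\qquad\text{We put }\zeta=e^{-g^2/40}.
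\end{equation}
Here $C_0$ is a large absolute constant. Any fixed polynomial in $N$ and $g$, multiplied by $\zeta$, is as small as we wish once $C_0$ is large. We use this finitely many times without further comment.

\subsection{The Mean Shift Map}

Fix $\nu\in\calP(X)$, and regard $u=u_\nu=\int K(\cdot,y)\,d\nu(y)$ as a function on $\R^D$. Let $\nu^x$ be the probability measure $K(x,\cdot)\,\nu/u(x)$. Denote its mean by $T(x)$, and put
\[ m(x)=T(x)-x=\frac{\nabla u(x)}{u(x)},\qquad v(x)=\int\|y-x\|^2K(x,y)\,d\nu(y). \]
Differentiating shows that the Jacobian matrix of $T$ at $x$ is the covariance matrix of $\nu^x$. The $\nu^x$-averages of $1/K(x,\cdot)$ and of $K(x',\cdot)/K(x,\cdot)$ are $1/u(x)$ and $u(x')/u(x)$. Jensen's inequality therefore gives
\begin{align}
\|m(x)\|^2\le v(x)/u(x)&\le2\log(1/u(x)),\label{eq:step}\\
2\log\big(u(x')/u(x)\big)&\ge\|T(x)-x\|^2-\|T(x)-x'\|^2\qquad(x'\in\R^D).\label{eq:ascent}
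\end{align}

Now let $E(\nu)\ge1/N$, and let $\Omega=\{x\in X:u(x)\ge E(\nu)/2\}$. On $\Omega$ we have $\|m\|\le\sqrt{2\log2N}\le g/20\le\tau/2$. So we may define
\[ G_s(x)=\pi\big(x+s\,m(x)\big)\qquad(x\in\Omega,\ 0\le s\le1). \]
Let $\chi=\max(u-E(\nu)/2,0)$, and let $\nu^+$ be the probability measure proportional to $\chi\nu$. Since $\int\chi\,d\nu\ge E(\nu)/2$, we have $\nu^+\le2N\nu$. The \emph{mean shift map} is
\[ F\nu=(G_1)_\#\nu^+ . \]
It is joined to the identity by a homotopy: first follow the segment from $\nu$ to $\nu^+$, and then follow $(G_s)_\#\nu^+$. This is continuous in $(\nu,s)$, because $u$ and $\nabla u$ depend continuously on $\nu$ in the uniform norm on $X$, and $\chi$ vanishes where $u\le E(\nu)/2$. We call $\nu$ \emph{stationary} if $E(F\nu)=E(\nu)$.

\begin{lemma}
\label{l:ascent}
All measures on the path from $\nu$ to $F\nu$ have energy at least $E(\nu)$. If $\nu\in\calB_j(X)$, they all lie in $\calB_j(X)$. If $\nu$ is stationary, then $F\nu=\nu$, and every $x$ in the support of $\nu$ satisfies
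\begin{equation}
\label{eq:stationary}
u(x)=E(\nu),\qquad\|\nabla u(x)\|\le v(x)/2\tau .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:ascent}]
The claim about $\calB_j(X)$ is clear. Since $\chi$ is a nondecreasing function of $u$,
\[ \iint(u(x)-u(y))(\chi(x)-\chi(y))\,d\nu(x)\,d\nu(y)\ge0, \]
which says that $\int u\,d\nu^+\ge E(\nu)$. The support of $\nu$ contains a point $y$ with $u(y)\ge E(\nu)$. Comparing with this point, we see that equality holds only if $u$ is constant on the support.

For $x\in\Omega$, the point $G_s(x)$ is at least as close to $x+s\,m(x)$ as $x$ is. Hence
\[ \|T(x)-G_s(x)\|\le(1-s)\|m(x)\|+s\|m(x)\|=\|T(x)-x\|, \]
and~\eqref{eq:ascent} gives $u(G_s(x))\ge u(x)$. For $s=1$ equality forces $G_1(x)=x$, as nearest points are unique. So every $\rho$ on the path has $\int u\,d\rho\ge E(\nu)$, and~\eqref{eq:gain} proves the first claim.

If $\nu$ is stationary, then~\eqref{eq:gain} shows that $\int u\,d(F\nu)=E(\nu)$. Thus $u=E(\nu)$ and $G_1(x)=x$ on the support, so $F\nu=\nu$. By (R1) with $a=T(x)$, we have $\langle m(x),y-x\rangle\le\|m(x)\|\|y-x\|^2/2\tau$ for all $y\in X$. Integrating against $\nu^x$ gives $\|m(x)\|\le v(x)/(2\tau u(x))$.
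\end{proof}

\subsection{Almost Stationary Measures}

\begin{definition}
Let $1\le j\le N$. A measure $\nu\in\calP(X)$ is \emph{$j$-clustered} if there are points $x_1,\dots,x_j$, at mutual distances greater than $g/2$, with $\nu(B(x_i,\zeta))>1/j-\zeta$ for all $i$.
\end{definition}

This is an open condition, because the mass of an open set is lower semicontinuous. In the next lemma we allow a small error in~\eqref{eq:stationary}, which will be needed for samples.

\begin{lemma}[Clustering Lemma]
\label{l:cluster}
Let $\nu\in\calP(X)$ and $a\ge1/N$. Suppose that on the support $S$ of $\nu$,
\[ |u-a|\le\zeta^{20}\qquad\text{and}\qquad\|\nabla u\|\le v/\tau+\zeta^{20}. \]
Then $\nu$ is $j$-clustered for an integer $j\le N$ with $|1/a-j|<\zeta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:cluster}]
\emph{Step 1: the support splits into pieces smaller than the reach.} Note that $e^{-g^2/2}=\zeta^{20}$. So each $x\in S$ satisfies $\nu(B(x,g))\ge u(x)-\zeta^{20}\ge1/2N$. Put two points of $S$ in the same \emph{piece} if they are joined by a chain in $S$ with steps shorter than $g$. Distinct pieces are at distance at least $g$, so there are finitely many, and they are compact.

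Every piece has diameter less than $L=6Ng$. Otherwise a chain starting at some point $x$ would contain, for each $i=0,\dots,2N$, a point whose distance from $x$ lies in $[3gi,3gi+g)$. The balls of radius $g$ around these $2N+1$ points would be disjoint, with total mass greater than $1$.

\emph{Step 2: few pairs are at intermediate distances.} Let $J=\int v\,d\nu$. Choose a point $b_Q$ in each piece $Q$. We have $\nabla u(x)=\int(y-x)K(x,y)\,d\nu(y)$. Symmetrizing in $x$ and $y$ on $Q\times Q$ gives
\[ \int_Q\langle\nabla u(x),b_Q-x\rangle\,d\nu(x)=\frac12\iint_{Q\times Q}\|y-x\|^2K\,d\nu\,d\nu+\iint_{Q\times(S\setminus Q)}\langle y-x,b_Q-x\rangle K\,d\nu\,d\nu. \]
For $r\ge g$ we have $re^{-r^2/2}\le g\zeta^{20}$ and $r^2e^{-r^2/2}\le g^2\zeta^{20}$. Summing over the pieces, and using the hypothesis on $\nabla u$, we get
\[ \tfrac12\big(J-g^2\zeta^{20}\big)\le L\big(J/\tau+\zeta^{20}\big)+Lg\zeta^{20}. \]
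Since $L/\tau\le1/4$, this yields $J\le(4L+4Lg+2g^2)\zeta^{20}\le\zeta^{19}$.

\emph{Step 3: counting the clusters.} Call $x\in S$ \emph{good} if $v(x)\le\zeta^{15}$. By Markov's inequality the other points have total mass at most $\zeta^4$. Let $x$ be good. On the shell $\zeta\le\|y-x\|\le g/2$ we have $\|y-x\|^2K(x,y)\ge\zeta^2e^{-g^2/8}=\zeta^7$, so the shell has mass at most $\zeta^8$. Inside the shell $K(x,\cdot)\ge1-\zeta^2/2$, and beyond it $K(x,\cdot)\le\zeta^5$. Hence
\[ |\nu(B(x,\zeta))-a|\le\zeta^2/2+\zeta^8+\zeta^5+\zeta^{20}\le\zeta^2. \]
Take a maximal set $x_1,\dots,x_j$ of good points at mutual distances greater than $g/2$. The balls $B(x_i,\zeta)$ are disjoint, so $1\le j\le2N$. Every good point lies in one of these balls or in one of the corresponding shells. The mass outside the balls is therefore at most $\zeta^4+2N\zeta^8\le\zeta^2$, and so $|1-ja|\le(j+1)\zeta^2$.

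It follows that $|1/a-j|\le N(2N+1)\zeta^2<\zeta$. As $1/a\le N$, we get $j\le N$. Finally $\nu(B(x_i,\zeta))\ge a-\zeta^2\ge1/j-3\zeta^2>1/j-\zeta$.
\end{proof}

\subsection{The Attractor}

We measure the spread within clusters by
\[ W(\nu)=\iint_{\|x-y\|<4}\|x-y\|^2\,d\nu(x)\,d\nu(y)\in[0,16]. \]

\begin{lemma}[Contraction Lemma]
\label{l:contract}
Let $\nu$ be $j$-clustered with $E(\nu)\ge1/N$. Then $W(F\nu)\le W(\nu)/2$. If $W(\nu)=0$, then $F\nu\in\calB_j(X)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:contract}]
Each ball $B(x_i,\zeta)$ has mass at most $1/j+j\zeta$, and the mass outside these balls is at most $j\zeta$. Also $E(\nu)\ge j(1/j-\zeta)^2e^{-2\zeta^2}\ge0.9/j$. Suppose that $x$ lies in none of the balls $B(x_i,2)$. At most one $x_i$ is within $g/4$ of $x$, so
\[ u(x)\le(1/j+j\zeta)e^{-(2-\zeta)^2/2}+e^{-(g/4-\zeta)^2/2}+j\zeta<0.2/j<E(\nu)/2. \]
Thus $\Omega$ is the disjoint union of the sets $\Omega_i=\Omega\cap B(x_i,2)$.

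Let $x\in B(x_i,2)$. Then $u(x)\ge(1/j-\zeta)e^{-(2+\zeta)^2/2}\ge1/10N$. With $r=\|y-x\|$, we have $\|y-x_i\|^2K(x,y)\le(r+2)^2e^{-r^2/2}$. This is at most $6$ for all $r$, and at most $\zeta$ for $r\ge g/2-3$. Treating separately the ball $B(x_i,\zeta)$, the other small balls and the remaining mass, we obtain
\[ \int\|y-x_i\|^2\,d\nu^x(y)\le10N(\zeta^2+\zeta+6j\zeta)\le80N^2\zeta. \]
This bounds the norm of the covariance matrix of $\nu^x$. So $T$ is $80N^2\zeta$-Lipschitz on $B(x_i,2)$, and by (R2) the map $G_1$ is $160N^2\zeta$-Lipschitz on $\Omega_i$.

The map $G_1$ moves points by at most $2\|m\|\le g/10$. Hence the sets $G_1(\Omega_i)$ are at mutual distances greater than $4$. Using $\nu^+\le2N\nu$, we conclude that
\[ W(F\nu)\le(2N)^2(160N^2\zeta)^2\sum_i\iint_{\Omega_i\times\Omega_i}\|x-y\|^2\,d\nu\,d\nu\le W(\nu)/2. \]
If $W(\nu)=0$, the restriction of $\nu$ to each $\Omega_i$ is concentrated at one point. So $\nu^+$ and $F\nu$ lie in $\calB_j(X)$.
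\end{proof}

\begin{corollary}
\label{cor:atoms}
A stationary measure $\nu$ with $E(\nu)\ge1/N$ is $j$-clustered and is supported on exactly $j$ points, where $j\le N$ and $|1/E(\nu)-j|<\zeta$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:atoms}]
By~\eqref{eq:stationary}, Lemma~\ref{l:cluster} applies with $a=E(\nu)$. Since $F\nu=\nu$, Lemma~\ref{l:contract} gives $W(\nu)=0$, and then $\nu\in\calB_j(X)$. Each of the $j$ small balls contains an atom.
\end{proof}

We now pass from the stationary measures to the whole of $M_c$. The argument with backward orbits is the usual one for gradient systems~\cite{Hale}.

\begin{theorem}
\label{thm:reduction}
Assume~\eqref{eq:standing}, and let $k=N-1$ and $1<c\le N$. If every stationary measure in $M_c$ lies in $\calB_k(X)$, then the inclusion $M_c\cap\calB_k(X)\subset M_c$ is a homotopy equivalence.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
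Fix $a>1/c$ and let $Z=\{\nu:E(\nu)\ge a\}$. This set is compact and $F(Z)\subset Z$. We claim that $\Lambda=\bigcap_nF^n(Z)$ is contained in $\calB_k(X)$.

Every $\nu\in\Lambda$ has a preimage in $\Lambda$, since the compact sets $F^{-1}(\nu)\cap F^n(Z)$ are nonempty and nested. So, given $\nu_0\in\Lambda$, we can choose $\nu_1,\nu_2,\ldots\in\Lambda$ with $F\nu_{n+1}=\nu_n$. The energies $E(\nu_n)$ are nonincreasing and hence converge. By continuity, every accumulation point of $(\nu_n)$ is stationary. By Corollary~\ref{cor:atoms} and the hypothesis, all these points lie in the open set of measures that are $j$-clustered for some $j\le k$. So there is $n_0\ge1$ such that $\nu_n$ lies in this open set for all $n\ge n_0$. The Contraction Lemma gives
\[ W(\nu_{n_0})\le2^{-i}\,W(\nu_{n_0+i})\le16\cdot2^{-i}\qquad\text{for all }i. \]
Thus $W(\nu_{n_0})=0$ and $\nu_{n_0-1}\in\calB_k(X)$. As $F$ preserves $\calB_k(X)$, the claim follows.

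Write $M'=M_c\cap\calB_k(X)$. By (B1), there is a retraction $R$ onto $\calB_k(X)$ from an open neighborhood of it in $\calP(X)$. Let $V$ be the set of those $\nu$ in this neighborhood for which the segment from $\nu$ to $R\nu$ lies in $M_c$. Then $V$ is open and contains $M'$.

Consider a map $h$ from a closed ball of any dimension to $M_c$, sending the boundary to $M'$. Its image lies in $Z$ for some $a>1/c$. Since $\Lambda\subset M'\subset V$, compactness gives $F^n(Z)\subset V$ for some $n$. By Lemma~\ref{l:ascent}, $h$ is homotopic to $F^nh$ through maps that send the boundary to $M'$. The straight-line homotopy from $F^nh$ to $RF^nh$ stays in $M_c$, fixes the boundary, and ends in $M'$. So $M'\subset M_c$ is a weak homotopy equivalence. Both spaces are ANRs, which completes the proof.
\end{proof}

\section{Proof of Main Result}
\label{sec:main}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $X\subset\R^D$ be compact with reach at least $\tau$, let $k\ge1$ be an integer, and suppose that
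\[ \tau\ge C\sigma k\sqrt{\log(k+1)}.\qquad\text{Put}\quad\delta=\exp\Big(-\frac{\tau^2}{Ck^2\sigma^2}\Big). \]
\begin{enumerate}
\item[(i)] For $1<c\le k+1-\delta$, both maps in $\C_c(X)\to M_c\supset M_c\cap\calB_k(X)$ are homotopy equivalences. They commute with the inclusions as $c$ grows.
\item[(ii)] For $k<c\le k+1-\delta$, we have $\C_c(X)\simeq\calB_k(X)$, and the inclusions between these complexes are homotopy equivalences.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $\sigma=1$, and take $N=k+1$ and $g=\tau/24N$. If $C$ is large, then~\eqref{eq:standing} holds and $\zeta\le\delta$. By Corollary~\ref{cor:atoms}, a stationary measure in $M_c$ is supported on $j<c+\zeta\le k+1$ points. So Theorem~\ref{thm:reduction} and Lemma~\ref{l:model} give (i). For $c>k$, Lemma~\ref{l:subadd} gives $M_c\cap\calB_k(X)=\calB_k(X)$, and (ii) follows.
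\end{proof}

Part (i) also covers the gaps between the first $k$ windows. For a $d$-manifold, it represents this entire part of the filtration, with no error, by the superlevel sets of the energy on a space of dimension $k(d+1)-1$.

\begin{remark}
The range of $k$ is optimal up to the logarithm. A circle of radius $\tau\ge\sigma$ is covered by $O(\tau/\sigma)$ arcs of length $\sigma$, each of capacity at most $e^{1/2}$. By Lemma~\ref{l:subadd}, its complex is a full simplex once $c$ exceeds a constant times $\tau/\sigma$.
\end{remark}

\subsection{The Optimal Exponent}

We use a theorem of Bezdek and Schneider~\cite{BS}: a closed spherically convex set that lies in a closed hemisphere and has inradius $\alpha$ occupies at most the fraction $\alpha/\pi$ of the sphere. Our argument is modelled on the proof of Fenchel's total curvature theorem by height functions.

\begin{theorem}
\label{thm:sharp}
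Fix $X$ and $k$, and let $\ell_*=2\tau\sin\frac{\pi}{k+1}$. If $0<\ell<\ell_*$, the conclusions of Theorem~\ref{thm:main} hold with $\delta=e^{-\ell^2/2\sigma^2}$ for all sufficiently small $\sigma$. If $\ell>\ell_*$ and $X$ is a circle of radius $\tau$, conclusion (i) fails with this $\delta$ for every $\sigma$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $N=k+1$, and apply Section~\ref{sec:shift} to $X/\sigma$ with $g=\tau/(24N\sigma)$. Consider a stationary measure $\nu\notin\calB_k(X)$ with $E(\nu)\ge1/N$. By Corollary~\ref{cor:atoms}, it has exactly $N$ atoms $x_i$. Their masses $\lambda_i$ are at least $1/2N$, and in the original units their mutual distances are at least $\tau/72N$. Let $(p_{ij})_{j\ne i}$ be the probability vector proportional to $\lambda_jK(x_i,x_j)$. Then~\eqref{eq:stationary} reads
\begin{equation}
\label{eq:balance}
\Big\|\sum_{j\ne i}p_{ij}(x_j-x_i)\Big\|\le\frac1{2\tau}\sum_{j\ne i}p_{ij}\|x_j-x_i\|^2 .
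\end{equation}

Take any sequence of such measures with $\sigma\to0$. Pass to a subsequence along which the $p_{ij}$ converge and $x_i\to y_i$. Let $\ell_0>0$ be the least distance between the $y_i$. We claim that $\ell_0\ge\ell_*$. We may assume $\ell_0=2\tau\sin\alpha$ with $0<\alpha<\pi/2$.

Let $I$ be the set of indices $i$ such that $y_i$ has a neighbor at distance $\ell_0$. For $i\in I$, the limit of $p_{ij}$ vanishes unless $\|y_j-y_i\|=\ell_0$, and in that case $j\in I$. So~\eqref{eq:balance} gives a convex combination, of norm at most $\sin\alpha$, of unit vectors $(y_j-y_i)/\ell_0$ with $j\in I$. Adding coordinates if necessary, assume $D\ge3$. The spherically convex sets
\[ \Gamma_i=\{\xi\in S^{D-1}:\langle\xi,y_j-y_i\rangle\le0\text{ for all }j\in I\},\qquad i\in I, \]
cover the sphere, and each lies in a closed hemisphere. If $\Gamma_i$ contains a cap of center $\xi$ and radius $\alpha'$, then $\xi$ has inner product at most $-\sin\alpha'$ with each of our unit vectors. Hence $\alpha'\le\alpha$. By the theorem of Bezdek and Schneider, $N\alpha/\pi\ge1$. This proves the claim.

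Fix $\ell'\in(\ell,\ell_*)$. By the claim, for small $\sigma$ the atoms of every such $\nu$ are at least $\ell'$ apart. Then
\[ E(\nu)=\frac1N\sum_iu_\nu(x_i)\le\frac1N+e^{-\ell'^2/2\sigma^2},\qquad\text{so}\qquad\frac1{E(\nu)}\ge N-N^2e^{-\ell'^2/2\sigma^2}. \]
For small $\sigma$ this exceeds $N-\delta$. So $\nu\notin M_c$ for $c\le N-\delta$, and Theorem~\ref{thm:reduction} applies as before.

Among any $N$ points of a circle of radius $\tau$, two are within distance $\ell_*$. With $q=e^{-\ell_*^2/2\sigma^2}$, Lemma~\ref{l:subadd} bounds the capacity of the $N$ points by $N-2+2/(1+q)\le N-q$. If $\ell>\ell_*$, then $c=N-\delta$ exceeds $N-q$, so $\calB_{k+1}(X)\subset M_c$. Moving all mass linearly to a fixed point contracts $\calB_k(X)$ inside $\calB_{k+1}(X)$. By (B2), the inclusion $\calB_k(X)\subset M_c$ is not a homotopy equivalence.
\end{proof}

\subsection{Samples, Weights and Random Features}

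Noise, weights and random features all perturb the matrix $A$ of Section~\ref{sec:balls}, so one statement covers them.

\begin{theorem}
\label{thm:sample}
There is an absolute constant $C'$ with the following property. Let $k\ge1$ be an integer, $0<\gamma<1/2$ and $\eta=(\gamma/k)^{C'}$. Let $X$ have reach at least $\tau\ge C'\sigma k\sqrt{\log(k/\gamma)}$. Let $P\subset\R^D$ be a finite set within Hausdorff distance $\eta\sigma$ of $X$. Let $\widehat P$ be a weighted family indexed by $P$, in any Hilbert space, with
\[ |A(p,q)-K(p,q)|\le\eta\qquad\text{for all }p,q\in P. \]
Then $\C_c(\widehat P)\simeq\calB_k(X)$ for $k+\gamma\le c\le k+1-\gamma$, and the inclusions between these complexes are homotopy equivalences.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $\sigma=1$ and $N=k+1\le k/\gamma$. Choose $g=C_1\sqrt{\log(k/\gamma)}$, with $C_1\ge C_0$ so large that $\zeta\le\gamma/2$. For large $C'$, both~\eqref{eq:standing} and Theorem~\ref{thm:main} apply, and we have $\delta\le\gamma$, $12\eta\le\zeta^{40}$ and $9N^2\eta\le\gamma/2$. Since $K$ is $1$-Lipschitz in each variable,
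\begin{equation}
\label{eq:close}
|A(p,q)-K(x,y)|\le3\eta\qquad\text{whenever }\|p-x\|\le\eta\text{ and }\|q-y\|\le\eta.
\end{equation}

We first exclude critical measures. Let $\lambda$ be critical for $\widehat P$, with energy $a\ge1/N$. Let $\nu=\pi_\#\lambda\in\calP(X)$, and let $u$ be its Gaussian potential. By~\eqref{eq:close}, $u\le a+3\eta$ on $X$, and $|u-a|\le3\eta$ on the support of $\nu$. Take $x$ in this support, and let $x'$ be a point of $X$ nearest to $T(x)$. By (R3) for $\nu^x$, we have $\|T(x)-x'\|\le v(x)/(\tau u(x))$. Also $u(x')\le u(x)+6\eta$. So~\eqref{eq:ascent} gives
\[ \|m(x)\|^2\le\Big(\frac{v(x)}{\tau u(x)}\Big)^2+\frac{12\eta}{u(x)},\qquad\text{and hence}\qquad\|\nabla u(x)\|\le\frac{v(x)}\tau+\sqrt{12\eta}. \]
By the Clustering Lemma, $1/a$ is at distance less than $\gamma/2$ from an integer. By Lemma~\ref{l:nocrit}, the inclusions between the complexes $\C_c(\widehat P)$ with $c\in[k+\gamma/2,k+1-\gamma]$ are homotopy equivalences. By Theorem~\ref{thm:main}, the same holds for $X$.

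Next we compare the two filtrations, as in~\cite{CdSO}. Let $S\subset X$ and $S'\subset P$ be finite. If each point of $S'$ is within $\eta$ of a point of $S$, then $e(S')\ge e(S)-3\eta$. This follows by transporting a minimizer from $S'$ to $S$ and using~\eqref{eq:close}. The same holds with the roles of $X$ and $P$ exchanged.

Given $c\in[k+\gamma,k+1-\gamma]$, define $c_i$ by $1/c_i=1/c+3i\eta$ for $0\le i\le3$. Then $c\ge c_i\ge c-9N^2\eta\ge k+\gamma/2$. Sending each vertex to a nearest point of the other set gives simplicial maps
\[ \C_{c_3}(X)\to\C_{c_2}(\widehat P)\to\C_{c_1}(X)\to\C_{c_0}(\widehat P). \]
Each composite of two consecutive maps is contiguous to the inclusion. Indeed, all vertices of a simplex and of its second image are within $\eta$ of its first image. So both composites are homotopy equivalences. The middle map then has a left and a right homotopy inverse, and all three maps are homotopy equivalences. Thus $\C_c(\widehat P)\simeq\C_{c_1}(X)\simeq\calB_k(X)$.
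\end{proof}

\begin{corollary}
\label{cor:rff}
Let $k,\gamma,\eta,X$ and $P$ be as in Theorem~\ref{thm:sample}, with $|P|=n$. Suppose that $\kde(p)\le\eta/8$ for all $p\in P$. Then at all squared radii $2-1/c$ with $k+\gamma\le c\le k+1-\gamma$, the GKPD complex of $P$ is homotopy equivalent to $\calB_k(X)$, and the inclusions are homotopy equivalences. With probability at least $1-\theta$, the same holds for the RFF image of $P$ in dimension $t=O(\eta^{-2}\log(n/\theta))$, with the weights recomputed in $\R^t$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:rff}]
In both cases the $z_p$ are unit vectors with $|\langle z_p,z_q\rangle-K(p,q)|\le\eta/8$ for all $p,q$. For RFF this holds with the stated probability, by Hoeffding's inequality and a union bound. Add $1$ to all weights, which lowers all squared radii by $1$. Expanding the square in~\eqref{eq:gkpd} shows that the new weights $w'$ satisfy $|w'|\le3\eta/4$. Then $A(p,q)=\langle z_p,z_q\rangle+(w'(p)+w'(q))/2$ is within $\eta$ of $K(p,q)$, and Theorem~\ref{thm:sample} applies.
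\end{proof}

The condition on $\kde$ asks that only a small fraction of the sample lie within a few bandwidths of any sample point. For $k=1$ and $\gamma=1/4$, the number $\eta$ is an absolute constant. So $O(\log(n/\theta))$ features recover the homotopy type of $X$ at every squared radius in $[6/5,10/7]$.

\begin{remark}
In this regime the GKPD weights do not suppress outliers. Adding to $X$ a point $o$ at distance at least $2\tau$ keeps the reach at least $\tau$. So if $o$ is added to the sample, the complex is homotopy equivalent to $X\sqcup\{o\}$ on the whole range of radii just described.
\end{remark}

\section{Consequences for Persistence Diagrams}
\label{sec:diagrams}

We use reduced homology over a field, and measure bars in the parameter $c$ unless stated otherwise. The diagram of $\C_c(X)$ is well defined because $\phi(X)$ is compact~\cite{CdSO}.

\begin{corollary}
\label{cor:bars}
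Assume the hypotheses of Theorem~\ref{thm:main}, and let $1\le i\le k$. In degree $j$, exactly $\tilde\beta_j(\calB_i(X))$ bars meet the interval $(i,i+1-\delta]$. Each is born in $[i-\delta,i]$ and dies in $[i+1-\delta,i+1]$. All other bars born before $k+1-\delta$ have length at most $\delta$. If $X$ is connected, the reduced Betti numbers over $\mathbb Q$ are given by
\begin{equation}
\label{eq:betti}
1+\sum_{i\ge1}\sum_{j\ge0}\tilde\beta_j(\calB_i(X))\,x^iy^{j+1}=\prod_{j\ \mathrm{even}}(1+xy^{j+1})^{\tilde\beta_j(X)}\prod_{j\ \mathrm{odd}}(1-xy^{j+1})^{-\tilde\beta_j(X)}.
\end{equation}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:bars}]
Theorem~\ref{thm:main} applies to each $i\le k$, with a gap at most $\delta$. So the homology is constant on $(i,i+1-\delta]$ and equals that of $\calB_i(X)$. By Lemma~\ref{l:subadd}, no bar is longer than $1$. This proves the statements about bars. By (B3), the rational reduced homology of $\Sigma\calB_i(X)$ is the $i$-th graded symmetric power of that of $\Sigma X$. The generating function of these powers is~\eqref{eq:betti}.
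\end{proof}

For example, every smooth simple closed curve produces the odd spheres $S^1,S^3,S^5,\dots$, as far as the bandwidth allows. In the $k$-th window, a two-dimensional torus produces $k+1$ rational classes of degree $2k-1$ and $k$ of degree $2k$. A round $2$-sphere produces $\Sigma^3\R\mathrm P^2$ in the second window, so torsion appears although the shape has none.

The exact endpoints of the bars contain more information. For $k\ge2$, let $\ell_k(X)$ be the largest $\ell$ such that $X$ contains $k$ points at mutual Euclidean distances at least $\ell$.

\begin{corollary}
\label{cor:packing}
Let $X$ be a closed connected smooth submanifold of dimension $d\ge1$, and assume the hypotheses of Theorem~\ref{thm:main} with $k\ge2$. Over $\Z_2$, the highest degree present in the $k$-th window is $k(d+1)-1$. It has a single bar, born at $b_k=\max_{|S|\le k}\capa(S)$, and
\[ e^{-\ell_k(X)^2/2\sigma^2}\le k-b_k\le k^2e^{-\ell_k(X)^2/2\sigma^2}. \]
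Hence the diagrams along any sequence $\sigma\to0$ determine every $\ell_k(X)$, and with them the diameter and the volume of $X$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:packing}]
By Theorem~\ref{thm:main}(i) and (B2), the top class is present exactly when $M_c\cap\calB_k(X)$ is all of $\calB_k(X)$, that is, when $c>b_k$. Let $q=e^{-\ell_k(X)^2/2\sigma^2}$. Any $k$ points include two within distance $\ell_k(X)$, so $b_k\le k-2+2/(1+q)\le k-q$. The uniform measure on an optimal packing gives $b_k\ge k/(1+kq)\ge k-k^2q$. Therefore $-2\sigma^2\log(k-b_k)\to\ell_k(X)^2$ as $\sigma\to0$.

The diameter is $\ell_2(X)$. By~\cite{BHS}, $k\,\ell_k(X)^d$ converges as $k\to\infty$ to the volume of $X$ times a positive constant that depends only on $d$.
\end{proof}

By comparison, the Euclidean \Cech filtration of a smooth convex hypersurface has one bar in reduced homology, and it records only the inradius.

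The classes of high degree also limit dimensionality reduction.

\begin{corollary}
\label{cor:lower}
Let $D\ge2$, $\sigma>0$ and $0<\e\le1/80$. There is a finite set $P\subset\R^D$ of diameter $\sigma\e^{-O(1)}$ with the following property. Suppose that the \Cech filtration of a weighted point set in $\R^t$ and the GKPD filtration of $P$, both indexed by the radius, have multiplicatively $(1+\e)$-interleaved homology over $\Z_2$. Then
\[ t\ge D\big(\lfloor(20\e)^{-1/2}\rfloor-1\big). \]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Let $k=\lfloor(20\e)^{-1/2}\rfloor-1\ge1$ and $\gamma=1/4$. Let $X$ be a sphere of radius $\tau$ in $\R^D$. A cap of angular radius $\alpha\le\pi/2$ has normalized measure at most $\alpha/\pi$. So the uniform measure on $X$ has potential $O(\sigma/\tau)$ on $X$, uniformly in $D$. Take $\tau/\sigma$ to be a large enough fixed power of $1/\e$. Then a sufficiently large uniform sample $P$ satisfies the hypotheses of Corollary~\ref{cor:rff}, since its kernel density converges uniformly to that potential.

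Put $r_1^2=2-1/(k+\frac14)$ and $r_2^2=2-1/(k+\frac34)$. By (B2), the GKPD filtration has a class of degree $kD-1$ that survives from radius $r_1$ to radius $r_2$. Moreover
\[ r_2^2/r_1^2\ge1+\frac1{4(k+1)^2}\ge1+5\e\ge(1+\e)^4. \]
So the map on homology from $r_1$ to $r_2$ factors through the homology of a union of open balls in $\R^t$. An open subset of $\R^t$ has no homology in degree $t$ or higher. Hence $t\ge kD$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

At small bandwidth, the kernel \Cech filtration of a set of positive reach recovers the set in the first window and its barycenter spaces in the following ones. The long bars in the later windows are thus determined by the shape that the first window already shows, and they should not be read as additional features of the data.

Several questions remain open. We made no attempt to optimize $C$ and $C'$, and for $k\ge2$ our sharp result is only asymptotic. Theorems~\ref{thm:first} and~\ref{thm:sharp} suggest that Theorem~\ref{thm:main}(i) may hold at every bandwidth, up to the capacity of the regular $(k+1)$-gon of radius $\tau$. We also do not know the homotopy types once $c$ is of order $\tau/\sigma$ or larger, where a connected chain of atoms can wind around $X$. Finally, for data of bounded diameter, a gap remains between the lower bound $\Omega(D/\sqrt\e)$ and the upper bound $O(D\e^{-2}\log(Dr/\e))$ of~\cite{BD}.

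\end{document}
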